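\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\unitvec}[1]{\mathbf{1}^{#1}}
\newcommand{\conv}{\mathbin{\Box}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\finbox}{\hspace*{\fill}$\rule{0.2cm}{0.2cm}$}
\newcommand{\Mnat}{{M$^{\natural}$}}

\begin{document}

\title{A Note on Embedding Valuated Jump Systems\\ into Jump M-convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jump M-convex and jump \Mnat-convex functions are discrete convex functions defined by simultaneous exchange. Murota proved that a function is jump \Mnat-convex exactly when its parity lift, which has one more variable, is jump M-convex. We extend this theorem to valuated jump systems, which include all jump systems and all valuated delta-matroids and need not admit simultaneous exchange. We show that the parity lift of a valuated jump system is jump M-convex if the function is first convolved with a separable convex function having prescribed slopes. For a jump \Mnat-convex function no slope is prescribed, and Murota's theorem is recovered. For functions with values in any given finite set of reals, we deduce an injective embedding of valuated jump systems in $n$ variables into jump M-convex functions in $n+1$ variables. With $4n+1$ variables, the image of a function is jump M-convex if and only if the function is a valuated jump system.
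\end{abstract}

\section{Introduction}

Jump systems \cite{BC95} are sets of integer vectors that obey a two-step exchange axiom. Matroids, delta-matroids, and the degree sequences of the subgraphs of a graph are the standard examples. Murota introduced jump M-convex functions \cite{Mur06}, whose domains are the constant-parity jump systems, and later the wider class of jump \Mnat-convex functions \cite{Mur21}. He proved \cite[Theorem~3.2]{Mur21} that $f$ is jump \Mnat-convex exactly when its parity lift $\tilde f$ is jump M-convex, extending a theorem of Geelen for sets. Both classes require simultaneous exchange, which fails for a jump system as small as $\{0,2,3\}$. Adding more variables does not by itself remove this restriction, since projections of jump M-convex functions are jump \Mnat-convex \cite[Proposition~4.3]{Mur21}.

Related work has gone in two directions. Calvert, Dermenjian, Fink, and Smith \cite[Theorem~A]{CDFS26} found further conditions, in terms of ``peerless antipodes,'' that characterize the sets of 0-1 vectors whose parity lift is an even delta-matroid. Other authors have given up simultaneous exchange. Cheung, Chin, Liu, and Vinzant \cite{CCLV26} defined valuated delta-matroids by a condition on edges of regular subdivisions, and showed that principal minors of Hermitian matrices give examples. Shao and Xu \cite{SX26} use this condition on boxes of $\ZZ^n$ to define valuated jump systems. Convex-extensible relatives are studied by Fujishige \cite{Fuj14} and Iwamasa \cite{Iwa26}, the latter of whom points out the gap between general jump systems and the functions defined by simultaneous exchange.

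Here we extend the lifting theorem to valuated jump systems. We first show that such a function $f$ can fail to be jump \Mnat-convex only because of certain pairs of points at distance three, which we call defects (Theorem~\ref{THlocal}). This step also extends the criteria of \cite{CDFS26} from sets of 0-1 vectors to functions on $\ZZ^n$. Each defect has a gradient. Our main theorem (Theorem~\ref{THmain}) says that the parity lift of the convolution $f\conv\varphi$ is jump M-convex whenever $\varphi$ is separable convex and has a slope in common with the gradient of each defect. Murota's theorem is the case without defects, in which we may take $f\conv\varphi=f$.

From this we obtain an explicit injective map that sends valuated jump systems with values in a given finite set to jump M-convex functions (Theorem~\ref{THembed}). This applies to every jump system and to every valuated jump system with a finite domain. The map needs $n+1$ variables. It becomes a characterization with $4n+1$ variables, and with $n+1$ variables for valuated delta-matroids. We know of no earlier result of this kind beyond simultaneous exchange, even for sets.

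Section~\ref{SCdefs} fixes the terminology and introduces defects. The three theorems are stated and proved in Section~\ref{SCrel}. Section~\ref{SCspecial} treats integer-valued functions and sets, and examines the hypotheses.

\section{Definitions}
\label{SCdefs}

All functions on $\ZZ^n$ take values in $\RR\cup\{+\infty\}$ and have a nonempty effective domain $\dom f=\{x\mid f(x)<+\infty\}$. Notions defined for functions apply to a set $S$ through its indicator function $\delta_S$, which is $0$ on $S$ and $+\infty$ elsewhere. For $p\in\RR^n$ we put $f[-p](x)=f(x)-\ip{p}{x}$. We write $\unitvec{i}$ for the $i$th unit vector and $[x,y]$ for the smallest integer box containing $x$ and $y$. Distances are measured in the $\ell_1$-norm, and the \emph{length} of a pair $\{x,y\}$ is $\|x-y\|_1$. An \emph{$(x,y)$-increment} is a vector $s=\pm\unitvec{i}$ with $x+s\in[x,y]$.

A nonempty set $S\subseteq\ZZ^n$ is a \emph{jump system} if the following holds for all $x,y\in S$.
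\begin{description}
\item[(2-step axiom)] For every $(x,y)$-increment $s$, either $x+s\in S$, or $x+s+t\in S$ for some $(x+s,y)$-increment $t$.
\end{description}
A jump system contained in $\{0,1\}^n$ is a \emph{delta-matroid}. A \emph{walk} in $S$ is a sequence $x^0,\dots,x^r$ of points of $S$ with $1\le\|x^j-x^{j-1}\|_1\le2$, and its length is the sum of these distances. We call $S$ \emph{connected} if any two of its points are joined by a walk. If the 2-step axiom holds for all pairs of length at most $\ell$, then using it repeatedly joins any such pair $\{x,y\}$ by a walk of length $\|x-y\|_1$. In particular, jump systems are connected.

A function $f$ is \emph{jump M-convex} or \emph{jump \Mnat-convex} if it satisfies the first or the second of the following conditions, respectively, for all $x,y\in\dom f$ and all $(x,y)$-increments $s$.
\begin{description}
\item[(JM-EXC)] Some $(x+s,y)$-increment $t$ satisfies
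\[ f(x)+f(y)\ge f(x+s+t)+f(y-s-t). \]
\item[(J\Mnat-EXC)] Either such a $t$ exists, or $f(x)+f(y)\ge f(x+s)+f(y-s)$.
\end{description}
A jump \Mnat-convex set is called a \emph{simultaneous exchange jump system}. Let $\pi(x)\in\{0,1\}$ be the parity of $x_1+\dots+x_n$. The \emph{parity lift} of $f$ is the function on $\ZZ^{n+1}$ given by
\[
 \tilde f(x_0,x)=\begin{cases} f(x) & (x_0=\pi(x)),\\ +\infty & (\text{otherwise}).\end{cases}
\]

Let $x,y\in\dom f$ be distinct. The pair $\{x,y\}$ is an \emph{edge} of $f$ if, for some $p$, the minimizers of $f[-p]$ on $[x,y]$ are exactly $x$ and $y$. We then say that $p$ \emph{exposes} the edge. Following \cite{CDFS26}, we call the pair \emph{peerless} if
\[
 f(x)+f(y)<f(z)+f(x+y-z)\qquad(z\in[x,y]\setminus\{x,y\}).
\]
Every edge is peerless. We call $f$ a \emph{valuated jump system} if all its edges have length at most two. Up to sign, this is the definition of \cite{SX26}. The further requirement there that $\dom f$ be a jump system is automatic, and a set is a valuated jump system exactly when it is a jump system (Lemmas~\ref{LMinherit} and \ref{LMtwostep}). For $\dom f\subseteq\{0,1\}^n$ we obtain the \emph{valuated delta-matroids} of \cite{CCLV26}.

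A function $\varphi(u)=\sum_i\varphi_i(u_i)$ is \emph{separable convex} if each $\dom\varphi_i$ is an interval of $\ZZ$ on which the differences $\varphi_i(t+1)-\varphi_i(t)$ are nondecreasing. These differences, for $t,t+1\in\dom\varphi_i$, are the \emph{slopes} of $\varphi_i$. The \emph{convolution}
\[
 F(z)=(f\conv\varphi)(z)=\inf\{f(z-u)+\varphi(u)\mid u\in\ZZ^n\}
\]
is called \emph{exact} if the infimum is attained whenever it is not $+\infty$. If it is exact and both $f[-p]$ and $\varphi[-p]$ have minimizers, then
\begin{equation}\label{convmin}
\begin{split}
 \min F[-p]&=\min f[-p]+\min\varphi[-p],\\
 \argmin F[-p]&=\argmin f[-p]+\argmin\varphi[-p].
\end{split}
\end{equation}

We now introduce defects. Let $x,y\in\dom f$ be at distance three, and write $y=x+s_1+s_2+s_3$ with $(x,y)$-increments $s_k$, which may coincide. Put
\begin{equation}\label{abd}
 a_k=f(y)-f(x+s_k),\qquad b_k=f(y-s_k)-f(x),\qquad d=f(y)-f(x),
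\end{equation}
where $a_k=-\infty$ and $b_k=+\infty$ are allowed. The pair $\{x,y\}$ is peerless exactly when $a_k<b_k$ for $k=1,2,3$. The ordered pair $(x,y)$ is a \emph{defect} of $f$ if
\[
 a_k<b_k\quad(k=1,2,3)\qquad\text{and}\qquad b_1+b_2+b_3\le2d .
\]
In this case the $b_k$ are finite. The \emph{support} of the defect is $\{i\mid x_i\ne y_i\}$, and its \emph{gradient} is the vector $p\in\RR^n$ that vanishes outside the support and satisfies
\begin{equation}\label{grad}
 \ip{p}{s_k}=\tfrac12(b_1+b_2+b_3)-b_k\qquad(k=1,2,3).
\end{equation}
This is well defined, since $s_k=s_l$ implies $b_k=b_l$. A separable convex function $\varphi$ \emph{covers} the defect if $p_i$ is a slope of $\varphi_i$ for at least one $i$ in the support.

\begin{example}\label{EXline}
For $\gamma\in\RR$, let $f(x)=\gamma x$ on $\dom f=\{0,2,3\}\subseteq\ZZ$. This is a valuated jump system. Its only defect is $(0,3)$, with gradient $\gamma$.
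\finbox
\end{example}

\begin{example}
Defects can occur when the domain is a box. On $\{0,1\}^3$, let $f(x)$ equal $0,2,0,1$ when $x_1+x_2+x_3$ equals $0,1,2,3$, respectively. This is a valuated delta-matroid, and $((0,0,0),(1,1,1))$ is a defect with gradient $0$.
\finbox
\end{example}

The three classes are thus related by
\[
 \{\text{jump M-convex fns}\}\subsetneqq\{\text{jump \Mnat-convex fns}\}\subsetneqq\{\text{valuated jump systems}\}.
\]

\section{Relation between valuated jump systems and jump M-convex functions}
\label{SCrel}

\subsection{Theorems}

The first theorem identifies defects as the only obstruction to the parity lift of a valuated jump system. The equivalence of (a) and (b) is \cite[Theorem~3.2]{Mur21}. For subsets of $\{0,1\}^n$, the equivalence with (c), and with a condition similar to (e), is due to \cite{CDFS26}.

\begin{theorem}\label{THlocal}
The following are equivalent for a function $f$ on $\ZZ^n$.
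\begin{enumerate}
\item[\rm(a)] $\tilde f$ is jump M-convex.
\item[\rm(b)] $f$ is jump \Mnat-convex.
\item[\rm(c)] $f$ has no peerless pair of length at least three.
\item[\rm(d)] $f$ is a valuated jump system without defects.
\item[\rm(e)] $\dom f$ is connected, and $f$ has no peerless pair of length three and no edge of length four.
\end{enumerate}
\end{theorem}
\begin{proof} See Section~\ref{SCprooflocal}. \end{proof}

Our main theorem shows that convolution removes the obstruction.

\begin{theorem}\label{THmain}
Let $f$ be a valuated jump system, and let $\varphi$ be a separable convex function that covers every defect of $f$. If $F=f\conv\varphi$ is exact, then $F$ is jump \Mnat-convex and $\tilde F$ is jump M-convex.
\end{theorem}
\begin{proof} See Section~\ref{SCproofmain}. \end{proof}

If $f$ is jump \Mnat-convex, we may take $\varphi=\delta_{\{0\}}$, so that $F=f$. If $\dom f$ is finite, there are finitely many defects, and a suitable $\varphi$ with finite domain always exists.

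Convolution may lose information, for instance by filling holes of $\dom f$. We prevent this by first adding a quadratic term. Fix a nonempty finite set $V\subseteq\RR$ and an integer $m\ge1$. Let $\mathcal F(V)$ be the set of all functions $f:\ZZ^n\to V\cup\{+\infty\}$, whose domains may be infinite. Put $K=\max V-\min V$ and $M=50(K+1)$. The set
\[
 \Gamma=\{\tfrac12(v_1+v_2-v_3-v_4+Mt)\mid v_1,\dots,v_4\in V,\ t\in\ZZ\}
\]
is a finite union of cosets of $(M/2)\ZZ$, so it can be listed as a strictly increasing sequence $(\gamma_t)_{t\in\ZZ}$. Define $\varphi_0:\ZZ\to\RR$ by $\varphi_0(0)=0$ and $\varphi_0(t+1)-\varphi_0(t)=\gamma_t$. Divide the coordinates of $\ZZ^{mn}$ into $n$ blocks of size $m$, and let $\sigma:\ZZ^{mn}\to\ZZ^n$ sum each block. Thus $f\circ\sigma$ is a splitting of $f$ in the sense of \cite{KMT07}. For $f\in\mathcal F(V)$ we define functions on $\ZZ^{mn}$ by
\begin{equation}\label{embed}
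 h(\xi)=f(\sigma\xi)+M\|\xi\|_2^2,\qquad \varphi(u)=\sum_{j=1}^{mn}\varphi_0(u_j),\qquad F=h\conv\varphi,
\end{equation}
and we put $E_m f=\tilde F$, a function in $mn+1$ variables. The convolution is exact, because $h$ grows quadratically and $\varphi$ is bounded below. Neither $M$ nor $\varphi$ depends on $f$.

\begin{theorem}\label{THembed}
The map $E_m$ has the following properties on $\mathcal F(V)$.
\begin{enumerate}
\item[\rm(1)] $E_m$ is injective.
\item[\rm(2)] If $f$ is a valuated jump system, then $E_m f$ is jump M-convex.
\item[\rm(3)] Suppose that $m\ge4$ or $\dom f\subseteq\{0,1,\dots,m\}^n$. Then $f$ is a valuated jump system if and only if $E_m f$ is jump M-convex.
\end{enumerate}
\end{theorem}
\begin{proof} See Section~\ref{SCproofembed}. \end{proof}

In particular, a nonempty set $S\subseteq\ZZ^n$ is a jump system exactly when $E_4\delta_S$ is jump M-convex. Likewise, a function $f$ on $\{0,1\}^n$ is a valuated delta-matroid exactly when $E_1f$ is jump M-convex.

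\subsection{Lemmas on edges and defects}

The first two lemmas are elementary counterparts of familiar facts about edges of delta-matroid polytopes.

\begin{lemma}\label{LMinherit}
Let $\psi$ be separable convex. Every edge of $f+\psi$, of the set $\argmin f$, or of the set $\dom f$ is an edge of $f$.
\end{lemma}
\begin{proof}
Let $p$ expose the edge $\{x,y\}$ in question. In the first case, replacing each $\psi_i$ by its chord gives an affine function $L$ with $L\ge\psi$ on $[x,y]$ and with equality at $x$ and $y$. So $p$ exposes $\{x,y\}$ as an edge of $f+L$, and the pair is an edge of $f$. In the second case, $\varepsilon p$ exposes it for $f$ when $\varepsilon>0$ is small. In the third case, $p'+\lambda p$ does so when $\ip{p'}{y-x}=f(y)-f(x)$ and $\lambda$ is large.
\end{proof}

\begin{lemma}\label{LMtwostep}
A set $S$ satisfies the 2-step axiom for all pairs of length at most $\ell$ if and only if it has no edge with length in $\{3,\dots,\ell\}$.
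\end{lemma}
\begin{proof}
Let $p$ expose an edge $\{x,y\}$ of length at least three. Then $\ip{p}{y-x}=0$, and $\ip{p}{z-x}<0$ for every other $z\in S\cap[x,y]$. Take an $(x,y)$-increment $s$ maximizing $|\ip{p}{s}|$. Interchanging $x$ and $y$ if necessary, we may assume $\ip{p}{s}\ge0$. Each point $z=x+s$ or $z=x+s+t$ in the 2-step axiom differs from $x$ and $y$ and has $\ip{p}{z-x}\ge0$. So the axiom fails for $(x,y)$.

Conversely, let the axiom fail for $(x,y,s)$ with $\|x-y\|_1$ minimum. This distance is at least three. We may assume $x=0$, $y\ge0$, and $s=\unitvec{1}$. Every $z\in S\cap[x,y]$ other than $y$ has $z_1=0$, since otherwise the axiom would fail for $(x,z,s)$. Hence $p=\mu\unitvec{1}-(1,\dots,1)$, with $\mu$ chosen so that $\ip{p}{y}=0$, exposes $\{x,y\}$.
\end{proof}

The next proof rearranges shortest walks, in the manner of Maurer's work on basis graphs \cite{Mau73}.

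\begin{lemma}\label{LMwalk}
A connected set $S$ that satisfies the 2-step axiom for all pairs of length at most four is a jump system.
\end{lemma}
\begin{proof}
Let $x^0,\dots,x^r$ be a walk of minimum length from $x$ to $y$. Say that step $j$ \emph{uses} $s$ if $s$ is an $(x^{j-1},x^j)$-increment. Two consecutive steps cannot use opposite vectors, since the walk could then be shortened by omitting the point between them. Hence, if step $j\ge2$ uses $s$, then $s$ is an $(x^{j-2},x^j)$-increment. The 2-step axiom, applied first with $s$, gives a walk of length $\|x^j-x^{j-2}\|_1$ from $x^{j-2}$ to $x^j$. Substituting it, we obtain a minimum walk that begins with $x^0,\dots,x^{j-2}$ and uses $s$ in step $j-1$.

It follows that no minimum walk uses both $-s$ and $s$, for the later use could be moved next to the earlier one. So every minimum walk stays in $[x,y]$. Any given $(x,y)$-increment $s$ is used in some step, and this use can be moved to the first step. Then $x^1$ is the point required by the 2-step axiom.
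\end{proof}

\begin{lemma}\label{LMdefect}
Let $\{x,y\}$ be a peerless pair of $f$ of length three, with the notation \eqref{abd}.
\begin{enumerate}
\item[\rm(1)] Suppose that $\{x,y\}$ is not an edge. If $a_1+a_2+a_3<2d$, then $(x,y)$ is a defect. Otherwise $(y,x)$ is a defect.
\item[\rm(2)] If $(x,y)$ is a defect with gradient $p$, then $\{x,y-s_k\}$ is an edge exposed by $p$ for $k=1,2,3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Reversing the pair replaces $(a_k,b_k,d)$ by $(-b_k,-a_k,-d)$. It therefore suffices to exclude $\sum a_k<2d<\sum b_k$. In that case there are reals $c_k$ with $a_k<c_k<b_k$ and $\sum c_k=2d$. By averaging, we may assume $c_k=c_l$ whenever $s_k=s_l$. Choose $p$ with $\ip{p}{s_k}=d-c_k$, and put $g=f[-p]$. Then
\[
 g(y)=g(x),\quad g(y-s_k)-g(x)=b_k-c_k>0,\quad g(x+s_k)-g(y)=c_k-a_k>0 .
\]
So $\{x,y\}$ is an edge, a contradiction.

(2) For $g=f[-p]$ and all $k$ and $l$, equation \eqref{grad} gives
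\[
 g(y-s_k)=g(x),\quad g(y)-g(x)=d-\tfrac12(b_1+b_2+b_3)\ge0,
\]
and $g(x+s_l)-g(y)=b_l-a_l>0$. Every point of $[x,y-s_k]$ other than $x$ and $y-s_k$ is of the form $x+s_l$.
\end{proof}

\subsection{Proof of Theorem~\ref{THlocal}}
\label{SCprooflocal}

As in \cite{Mur21}, we use the following local criterion. It is the only result on jump M-convexity that our proofs quote.

\begin{lemma}[{\cite[Theorem~2.3]{Mur06}}]\label{LMmurota}
Let $\dom g$ be a jump system on which $\pi$ is constant. Then $g$ is jump M-convex if and only if, for all $x,y\in\dom g$ at distance four, some $z\in[x,y]$ with $\|x-z\|_1=2$ satisfies $g(x)+g(y)\ge g(z)+g(x+y-z)$.
\finbox
\end{lemma}

Write $\tilde x=(\pi(x),x)$. For (a) $\Rightarrow$ (b), apply (JM-EXC) to $\tilde x$, $\tilde y$, and $(0,s)$. The resulting increment is $(0,t)$ or $(\pm1,0)$, and these give the two cases of (J\Mnat-EXC). The implications (b) $\Rightarrow$ (c) $\Rightarrow$ (d) hold by the definitions. Under (d), $\dom f$ is a jump system by Lemmas~\ref{LMinherit} and \ref{LMtwostep}, and there is no peerless pair of length three by Lemma~\ref{LMdefect}(1). This gives (e).

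It remains to prove (e) $\Rightarrow$ (a). The normalization by potentials in the next proof comes from \cite[Lemma~3.7]{Mur21}.

\begin{lemma}\label{LMlift}
Under {\rm(e)}, $\tilde f$ satisfies the condition of Lemma~\ref{LMmurota} on pairs at distance four.
\end{lemma}
\begin{proof}
Let $x,y\in\dom f$ with $\|\tilde x-\tilde y\|_1=4$. Then $\|x-y\|_1$ is three or four. If it is three, some $z\in[x,y]\setminus\{x,y\}$ satisfies $f(x)+f(y)\ge f(z)+f(z')$, where $z'=x+y-z$. Since $\pi(x)\ne\pi(y)$ and $\pi(z)\ne\pi(z')$, the lift of $z'$ is $\tilde x+\tilde y-\tilde z$. So $\tilde z$ is the required point.

Now let $y=x+s_1+\dots+s_4$ with $(x,y)$-increments $s_i$. For $A\subseteq\{1,2,3,4\}$, put $x_A=x+\sum_{i\in A}s_i$ and let $\bar A$ be the complement. It suffices to find $A$ with $|A|=2$ and $f(x)+f(y)\ge f(x_A)+f(x_{\bar A})$. Suppose that there is none, and put $d=f(y)-f(x)$. We can then choose reals $c_A<f(x_A)-f(x)$, for $|A|=2$, with $c_A+c_{\bar A}=d$. The equations
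\[
 r_1+r_2+r_3+r_4=d,\qquad r_1+r_j=c_{\{1,j\}}\quad(j=2,3,4)
\]
have a solution, and it satisfies $\sum_{i\in A}r_i=c_A<f(x_A)-f(x)$ whenever $|A|=2$. Average this solution over the permutations of the indices that fix $(s_1,\dots,s_4)$. The strict inequalities and the sum $d$ are preserved, and now $r_i=\ip{p}{s_i}$ for some $p$.

The function $g=f[-p]-f[-p](x)$ has $g(x)=g(y)=0$, and $g(x_A)>0$ for $|A|=2$. Since $\{x,y\}$ is not an edge, the minimum $\mu$ of $g(x_A)$ over the sets $A$ of odd size is finite. By the symmetry between $x$ and $y$, we may assume that it is attained with $|A|=3$. The pair $\{x,x_A\}$ is not peerless, so for some $i\in A$ we have
\[
 \mu=g(x)+g(x_A)\ge g(x_{\{i\}})+g(x_{A\setminus\{i\}})>\mu,
\]
a contradiction.
\end{proof}

Under (e), the set $\dom\tilde f$ is connected and has constant parity. For a pair $\tilde x,\tilde y$ in it at distance four, Lemma~\ref{LMlift} gives two of its points in $[\tilde x,\tilde y]$, at distance two from $\tilde x$, whose sum is $\tilde x+\tilde y$. Every $(\tilde x,\tilde y)$-increment leads from $\tilde x$ toward one of them, so the 2-step axiom holds for this pair. It is trivial for pairs at distance two. By Lemma~\ref{LMwalk}, $\dom\tilde f$ is a jump system, and (a) follows from Lemma~\ref{LMmurota}.

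\subsection{Proof of Theorem~\ref{THmain}}
\label{SCproofmain}

In the two lemmas below, $f$ is a valuated jump system, $\varphi$ is any separable convex function, and $F=f\conv\varphi$ is exact.

\begin{lemma}\label{LMconvedge}
Let $p$ expose an edge $\{z,w\}$ of $F$ of length at least two.
\begin{enumerate}
\item[\rm(1)] The length is exactly two. Hence $F$ is a valuated jump system.
\item[\rm(2)] $F(w)-F(z)=f(y)-f(x)$ for some $x,y\in\dom f$.
\item[\rm(3)] If $z_i\ne w_i$, then $p_i$ is not a slope of $\varphi_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We show that $\|z-w\|_1=2$, that one vector $u$ attains the infima defining both $F(z)$ and $F(w)$, and that $u_i$ is the unique minimizer of $\varphi_i[-p_i]$ whenever $z_i\ne w_i$. These facts imply (1)--(3). To prove them we may replace $f$ and $\varphi$ by $f[-p]$ and $\varphi[-p]$, so we assume $p=0$.

Put $\mu=F(z)=F(w)$ and
\[
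 \theta(\xi)=\min\{\varphi(\zeta-\xi)\mid\zeta\in[z,w]\}.
\]
Convolution of univariate convex functions preserves convexity, so $\theta$ is separable convex. By exactness, $f+\theta$ attains the minimum value $\mu$. For a minimizer $\xi$ of $f+\theta$, let $Z(\xi)$ be the set of those $\zeta\in[z,w]$ that attain $\theta(\xi)$. This set is a box, and each of its points has $F(\zeta)\le\mu$. Since $\|z-w\|_1\ge2$, it equals $\{z\}$ or $\{w\}$. Both cases occur, again by exactness.

Choose minimizers $x$ and $y$ with $Z(x)=\{z\}$ and $Z(y)=\{w\}$ at minimum distance. No other minimizer lies in $[x,y]$, since it could replace $x$ or $y$. So $\{x,y\}$ is an edge of $f+\theta$, and $\|x-y\|_1\le2$ by Lemma~\ref{LMinherit}.

Put $u=z-x$ and $v=w-y$. If $z_i<w_i$, then $Z(x)=\{z\}$ and $Z(y)=\{w\}$ give
\begin{equation}\label{strict}
 \varphi_i(u_i+1)>\varphi_i(u_i),\qquad \varphi_i(v_i-1)>\varphi_i(v_i).
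\end{equation}
By convexity $v_i\le u_i$, that is, $y_i-x_i\ge w_i-z_i$. Symmetrically, $z_i>w_i$ implies $y_i-x_i\le w_i-z_i$. Hence
\[
 2\ge\|x-y\|_1\ge\|z-w\|_1\ge2 .
\]
Equality forces $y-x=w-z$, and so $u=v$. Now \eqref{strict} and its symmetric version show that $u_i$ is the unique minimizer of $\varphi_i$ whenever $z_i\ne w_i$.
\end{proof}

The key step is that convolution creates no new defects. We prove this by deforming $F$ into a translate of $f$.

\begin{lemma}\label{LMdescend}
If $(z,w)$ is a defect of $F$, then there is $v\in\ZZ^n$ such that $(z-v,w-v)$ is a defect of $f$ with the same gradient.
\end{lemma}
\begin{proof}
Choose $v$ with $F(w)=f(w-v)+\varphi(v)$, and put $G(\zeta)=f(\zeta-v)+\varphi(v)$. For $\lambda\ge0$ let
\[
 F_\lambda(\zeta)=\inf_u\{f(\zeta-u)+\varphi(u)+\lambda\|u-v\|_1\}.
\]
This is a convolution of $f$ with a separable convex function. It is exact also for $\lambda>0$, since $f(\zeta-u)+\varphi(u)\ge F(\zeta)>-\infty$. So Lemma~\ref{LMconvedge} applies to every $F_\lambda$.

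All $F_\lambda$ have the same domain. For $\zeta$ in this domain, $F_\lambda(\zeta)$ is nondecreasing in $\lambda$. As an infimum of affine functions of $\lambda$, it is also concave and upper semicontinuous. Hence it is continuous on $[0,\infty)$. Moreover,
\[
 \min\{G(\zeta),F(\zeta)+\lambda\}\le F_\lambda(\zeta)\le G(\zeta).
\]
Thus $F_\lambda(w)=F(w)$ for all $\lambda$, and $F_\lambda\to G$ pointwise as $\lambda\to\infty$.

Let $a_k(\lambda)$, $b_k(\lambda)$, and $d(\lambda)$ be the quantities \eqref{abd} for $F_\lambda$ and $(z,w)$. The functions $b_k(\lambda)$ and $d(\lambda)$ are finite and continuous. Since $F_\lambda(w)$ is constant, we have
\begin{equation}\label{amono}
 a_k(\lambda)\le a_k(0)<b_k(0).
\end{equation}
Consider
\[
 \Lambda=\Big\{\lambda\ge0\ \Big|\ b_k(\lambda)=b_k(0)\ (k=1,2,3),\ \ \sum_k b_k(0)\le2d(\lambda)\Big\}.
\]
This set is closed and contains $0$. We claim that it is open in $[0,\infty)$.

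Let $\lambda_0\in\Lambda$. By \eqref{amono} and continuity, all $\lambda$ in some relatively open interval containing $\lambda_0$ satisfy
\[
 a_k(\lambda)\le a_k(0)<b_k(\lambda),\qquad \sum_k a_k(\lambda)\le\sum_k a_k(0)<2d(\lambda).
\]
For these $\lambda$, the pair $(z,w)$ is a defect of $F_\lambda$ by Lemmas~\ref{LMconvedge}(1) and \ref{LMdefect}(1). By Lemmas~\ref{LMdefect}(2) and \ref{LMconvedge}(2), each $b_k(\lambda)$ then belongs to the countable set $\{f(y)-f(x)\mid x,y\in\dom f\}$. A continuous function on an interval with countably many values is constant. So $b_k(\lambda)=b_k(0)$ on this interval, and the interval lies in $\Lambda$. This proves the claim, and therefore $\Lambda=[0,\infty)$.

It follows that $F_\lambda(z)=F(w)-d(\lambda)$ is bounded above, so $G(z)$ is finite. Letting $\lambda\to\infty$ in \eqref{amono} and in the conditions defining $\Lambda$, we see that $(z,w)$ is a defect of $G$ with the same $b_1,b_2,b_3$ as for $F$.
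\end{proof}

To prove Theorem~\ref{THmain}, suppose that $F$ has a defect $(z,w)$ with gradient $p$. Apply Lemma~\ref{LMconvedge}(3) to the three edges given by Lemma~\ref{LMdefect}(2). It shows that $p_i$ is not a slope of $\varphi_i$ for any $i$ in the support of the defect. By Lemma~\ref{LMdescend}, $f$ has a defect with the same support and gradient. This defect is not covered by $\varphi$, a contradiction. So $F$ is a valuated jump system without defects, and Theorem~\ref{THlocal} applies.

\subsection{Proof of Theorem~\ref{THembed}}
\label{SCproofembed}

We prepare three lemmas.

\begin{lemma}\label{LMsplit}
Let $f$ be any function on $\ZZ^n$, and let $g=f\circ\sigma$ on $\ZZ^{mn}$.
\begin{enumerate}
\item[\rm(1)] If $\{\xi,\eta\}$ is an edge of $g$ of length at least three, then $\{\sigma\xi,\sigma\eta\}$ is an edge of $f$ of the same length.
\item[\rm(2)] If $\{x,y\}$ is an edge of $f$ with $\|x-y\|_\infty\le m$, then $g$ has an edge $\{\xi,\eta\}$ of the same length with $\|\xi-\eta\|_\infty=1$ and $\sigma([\xi,\eta])=[x,y]$.
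\end{enumerate}
\end{lemma}
\begin{proof}
(1) If one block contained $j$ and $l$ with $\xi_j<\eta_j$ and $\xi_l>\eta_l$, the point $\xi+\unitvec{j}-\unitvec{l}$ would show that the pair is not peerless. So the signs of $\eta-\xi$ agree within each block, and $x=\sigma\xi$ and $y=\sigma\eta$ satisfy $\|x-y\|_1=\|\xi-\eta\|_1$.

Let $p$ expose $\{\xi,\eta\}$, and write $\eta-\xi$ as a sum of $(\xi,\eta)$-increments. The summands in a block are all mapped by $\sigma$ to the same $(x,y)$-increment $s$. Choose $\bar p\in\RR^n$ so that, for each block with summands, $\ip{\bar p}{s}$ is the average of $\ip{p}{\cdot}$ over them. Given $z\in[x,y]$, obtain $\zeta$ from $\xi$ by adding, for each $i$, the $|z_i-x_i|$ summands in block $i$ with the largest values of $\ip{p}{\cdot}$. Then $\zeta\in[\xi,\eta]$, $\sigma\zeta=z$, and
\[
 f(z)-f(x)-\ip{\bar p}{z-x}\ \ge\ g(\zeta)-g(\xi)-\ip{p}{\zeta-\xi}.
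\]
Both sides vanish for $z\in\{x,y\}$, and the right-hand side is positive otherwise.

(2) Choose $\xi$ with $\sigma\xi=x$. Obtain $\eta$ by adding the sign of $y_i-x_i$ to $|y_i-x_i|$ distinct coordinates in block $i$, for each $i$. Then $\sigma$ maps $[\xi,\eta]$ onto $[x,y]$, and only $\xi$ and $\eta$ are mapped to $x$ and $y$. If $p$ exposes $\{x,y\}$, the linear function $\ip{p}{\sigma(\cdot)}$ exposes $\{\xi,\eta\}$.
\end{proof}

The next lemma extends \cite[Theorem~3.4]{CCLV26}, which treats functions whose domain is a delta-matroid. As there, we enlarge a shortest long edge to a larger cell.

\begin{lemma}\label{LMlocalV}
If $\dom f$ is connected and $f$ has no edge of length three or four, then $f$ is a valuated jump system.
\end{lemma}
\begin{proof}
By Lemmas~\ref{LMinherit}--\ref{LMwalk}, $\dom f$ is a jump system. Suppose that $f$ has an edge $\{x,y\}$ of length $\ell\ge5$, and take $\ell$ minimum. The box $[x,y]$ contains a third point of $\dom f$. Apply Lemma~\ref{LMsplit} with $m=\ell$. The function $g$ has no edge with length in $\{3,\dots,\ell-1\}$. It has an edge $\{\xi,\eta\}$ of length $\ell$, exposed by some $p$, such that $[\xi,\eta]$ is a unit cube containing a third point $\zeta$ of $\dom g$.

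Since $\xi,\eta,\zeta$ are not collinear, there is $r$ with $\ip{r}{\eta-\xi}=0<\ip{r}{\zeta-\xi}$. Take the smallest $\tau>0$ for which the set $X$ of minimizers of $g[-p-\tau r]$ on $[\xi,\eta]$ differs from $\{\xi,\eta\}$. Then $X$ consists of $\xi$, $\eta$, and at least one further point, and every further point $\zeta'$ has $\ip{r}{\zeta'-\xi}>0$. So $\{\xi,\eta\}$ is an edge of $X$.

The indicator function of a box is separable convex, so every edge of $X$ is an edge of $g$ by Lemma~\ref{LMinherit}. By Lemma~\ref{LMtwostep}, $X$ satisfies the 2-step axiom for pairs of length at most $\ell-1$. Each further point is within distance $\ell-1$ of both $\xi$ and $\eta$, and hence $X$ is connected. By Lemma~\ref{LMwalk} it is a jump system. It then has no edge of length $\ell$, a contradiction.
\end{proof}

\begin{lemma}\label{LMexposed}
Let $h$ be any function and $\varphi$ a separable convex function such that $F=h\conv\varphi$ is exact and jump \Mnat-convex. Suppose that $\argmin h[-p]=\{\xi,\eta\}$ and that $\argmin\varphi[-p]$ is a nonempty box with sides of length $0$ or $1$. Then $\|\xi-\eta\|_1\le2$.
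\end{lemma}
\begin{proof}
Let $T=\argmin F[-p]$. A peerless pair of $T$ is peerless for $F$, so it has length at most two. Suppose that $\|\xi-\eta\|_1\ge3$. By \eqref{convmin}, after translating, reflecting, and permuting coordinates, we have $T=B\cup(\omega+B)$. Here $B=[0,\beta]$ for a 0-1 vector $\beta$, and $\omega\ge0$, $\omega_1>0$, $\|\omega\|_1\ge3$.

If $\omega=\omega_1\unitvec{1}$, then $T\cap[0,\omega]\subseteq\{0,\unitvec{1},\omega\}$, so $\{0,\omega\}$ is peerless, a contradiction. Otherwise we may assume $\omega_2>0$. Put $u=\beta_1\unitvec{1}$, and let $\zeta,\zeta'\in T\cap[u,u+\omega]$ satisfy $\zeta+\zeta'=2u+\omega$. The first coordinate shows that they are not both in $B$, and the second that they are not both in $\omega+B$. Say $\zeta\in B$ and $\zeta'\in\omega+B$. Then $\zeta_1=\beta_1$, and $0\le\zeta_j=\omega_j-\zeta'_j\le0$ for $j\ne1$. Thus $\zeta=u$, and $\{u,u+\omega\}$ is peerless, again a contradiction.
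\end{proof}

We now prove Theorem~\ref{THembed}, with $h$, $\varphi$, and $F$ as in \eqref{embed}. The slopes of $\varphi_0$ are distinct and unbounded in both directions. So $\argmin\varphi[-p]$ is a nonempty box with sides of length $0$ or $1$ for every $p$. For $\alpha\in\ZZ^{mn}$ we have
\begin{equation}\label{vertex}
 h[-2M\alpha](\xi)+M\|\alpha\|_2^2=f(\sigma\xi)+M\|\xi-\alpha\|_2^2 .
\end{equation}

\begin{proof}[Proof of (1)]
Since $M>K$, the minimum of \eqref{vertex} over $\xi$ equals $f(\sigma\alpha)$ if $\sigma\alpha\in\dom f$, and exceeds $\max V$ otherwise. By \eqref{convmin}, this minimum is determined by $F$. As $\sigma$ is surjective, $F$ determines $f$.
\end{proof}

\begin{proof}[Proof of (2)]
By Lemmas~\ref{LMsplit}(1) and \ref{LMinherit}, $h$ is a valuated jump system. For a defect $(x,y)$ of $h$ with gradient $p$, equation \eqref{grad} reads
\[
 \ip{p}{s_3}=\tfrac12\big(h(y-s_1)+h(y-s_2)-h(y-s_3)-h(x)\big).
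\]
This number lies in $\Gamma=-\Gamma$, since the finite values of $h$ lie in $V+M\ZZ$. So $\varphi$ covers every defect of $h$, and Theorem~\ref{THmain} applies.
\end{proof}

\begin{proof}[Proof of (3)]
Let $E_mf$ be jump M-convex, so that $F$ is jump \Mnat-convex. We verify the two hypotheses of Lemma~\ref{LMlocalV}.

\emph{Connectedness.} As $h$ grows quadratically, only finitely many points minimize $h[-p]$ as $p$ ranges over a bounded set. For $\alpha\in\dom h$, the set $P_\alpha=\{p\mid\argmin h[-p]=\{\alpha\}\}$ is therefore open. It contains $2M\alpha$ by \eqref{vertex}. Consequently three collinear points never minimize the same $h[-p]$, for the middle one could then never be a unique minimizer. The vectors $p$ for which $h[-p]$ takes equal finite values at three noncollinear points form a countable union of affine subspaces of codimension two.

Given $\alpha,\alpha'\in\dom h$, a generic segment from $P_\alpha$ to $P_{\alpha'}$ avoids this union. Along the segment there are never more than two minimizers. The minimizer changes finitely often, and where it changes from $\xi$ to $\eta$ we have $\argmin h[-p]=\{\xi,\eta\}$. By Lemma~\ref{LMexposed}, the successive minimizers form a walk from $\alpha$ to $\alpha'$. So $\dom h$ is connected, and so is $\dom f=\sigma(\dom h)$.

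\emph{Edges of length three or four.} Suppose that $f$ has such an edge $\{x,y\}$. The hypothesis of (3) gives $\|x-y\|_\infty\le m$. By Lemma~\ref{LMsplit}(2), $g=f\circ\sigma$ has an edge of the same length in a unit cube. Translating and reflecting coordinates changes $M\|\cdot\|_2^2$ only by an affine function. So we may take this edge to be $\{0,\eta\}$, where $\eta$ is a 0-1 vector with three or four nonzero entries. For some $\varepsilon\in(0,1]$ the system
\begin{align*}
 \ip{p}{\eta}&=g(\eta)-g(0),\\
 \ip{p}{\zeta}&\le g(\zeta)-g(0)-\varepsilon\qquad(\zeta\in([0,\eta]\cap\dom g)\setminus\{0,\eta\})
\end{align*}
is feasible. Take a basic solution $p$. It is obtained by setting some variables to zero and solving a nonsingular 0-1 system of order at most four. The right-hand sides are at most $K+1$ in absolute value, and a 0-1 determinant of order at most three is at most $2$ in absolute value. Cramer's rule gives $\|p\|_\infty\le8(K+1)$.

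The function
\[
 h'(\zeta)=g(\zeta)-g(0)-\ip{p}{\zeta}+M\big(\|\zeta\|_2^2-\ip{\eta}{\zeta}\big)
\]
differs from $h$ by an affine function. Its last term vanishes on $[0,\eta]$, so $h'$ is zero at $0$ and $\eta$ and positive on the rest of this box. If $\zeta$ is at distance $r\ge1$ from the box, then the last term is at least $Mr$, and $\|\zeta\|_1\le4+r\le5r$. Hence
\[
 h'(\zeta)\ge-K-40(K+1)r+Mr>0 .
\]
Thus $\argmin h'=\{0,\eta\}$, which contradicts Lemma~\ref{LMexposed}.
\end{proof}

\section{Special cases and examples}
\label{SCspecial}

\subsection{Integer-valued functions and sets}

For integer-valued functions, bounded or not, one quadratic function covers all defects. The half-integrality behind this is familiar from the conjugates of BS-convex functions \cite{Fuj14,Iwa26}. Let
\[
 q(u)=\frac14\sum_{i=1}^n u_i(u_i-1).
\]

\begin{proposition}\label{PRinteger}
If $f$ is an integer-valued valuated jump system and $f\conv q>-\infty$, then $f\conv q$ is jump \Mnat-convex.
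\end{proposition}
\begin{proof}
The convolution is exact, since $f$ and $q$ have their finite values in $\frac12\ZZ$. By \eqref{grad}, the gradient of every defect is half-integral. Every half-integer is a slope of $t(t-1)/4$, so Theorem~\ref{THmain} applies.
\end{proof}

For sets, the unit cube suffices. For a delta-matroid, the sum below corresponds to the family of independent sets studied by Larson \cite{Lar23}.

\begin{proposition}
If $S\subseteq\ZZ^n$ is a jump system, then $S+\{0,1\}^n$ is a simultaneous exchange jump system. The converse holds for $S\subseteq\{0,1\}^n$.
\end{proposition}
\begin{proof}
Every defect of a set has gradient $0$, so it is covered by $\varphi=\delta_{\{0,1\}^n}$. The first assertion follows from Theorem~\ref{THmain}. For the converse, let $\{x,y\}$ be an edge of $S\subseteq\{0,1\}^n$. Since $[x,y]$ is a face of the cube, $\{x,y\}=\argmin\delta_S[-p]$ for some $p$. By Lemma~\ref{LMexposed} its length is at most two, and Lemma~\ref{LMtwostep} applies.
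\end{proof}

\subsection{The role of the hypotheses}

\begin{example}\label{EXcover}
The covering condition in Theorem~\ref{THmain} cannot be omitted. Take $f$ from Example~\ref{EXline}. Let $\varphi$ be a convex function on $\ZZ$ whose domain is finite or whose slopes are unbounded in both directions. If $\gamma$ is not a slope of $\varphi$, then $\varphi[-\gamma]$ has a unique minimizer. By \eqref{convmin}, $\argmin(f\conv\varphi)[-\gamma]$ is then a translate of $\{0,2,3\}$, which has a peerless pair of length three. So $f\conv\varphi$ is jump \Mnat-convex if and only if $\varphi$ covers the defect of $f$.
\finbox
\end{example}

\begin{example}
The bound $m\ge4$ in Theorem~\ref{THembed}(3) is best possible for $E_m$. Let $f$ take the values $0,3,1,3,0$ on $\dom f=\{0,1,2,3,4\}$. Its only edge of length at least three is $\{0,4\}$. Let $m\le3$, and suppose that $h$ has an edge $\{\xi,\eta\}$ of length at least three. By Lemmas~\ref{LMinherit} and \ref{LMsplit}(1), this edge has length four and is mapped to $\{0,4\}$. Hence $|\xi_j-\eta_j|\ge2$ for some $j$. Move $\xi$ and $\eta$ one unit toward each other in this coordinate. The sum of the quadratic terms falls by at least $2M$, while the sum of the values of $f$ rises by $6$. So the pair is not peerless, a contradiction. Thus $h$ is a valuated jump system, and the proof of (2) shows that $E_mf$ is jump M-convex, although $f$ is not a valuated jump system.
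\finbox
\end{example}

\begin{remark}
A convex function on $\ZZ$ has countably many slopes, so no single $\varphi$ as in Example~\ref{EXcover} serves all real-valued functions. This is why $E_m$ depends on $V$. For a valuated jump system with infinitely many real values, Theorem~\ref{THmain} and Proposition~\ref{PRinteger} apply as stated, and Theorem~\ref{THembed} applies to its restriction to each finite box meeting the domain. We do not claim that a covering $\varphi$ exists for every such function.
\finbox
\end{remark}

\end{document}
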